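\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\wh}{\widehat}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf How pre-change observations shorten the detection delay\\ in the monitoring of causal time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} : The sequential procedure of Bardet and Kengne re-estimates the parameter of a causal process on every recent window, so that one window can be free of pre-change observations. We ask which window really raises the alarm, and we find that it is often one that straddles the break. The detection delay is governed by a supremum along the path of pseudo-true values of the mixed quasi-likelihoods. The procedure has the same limiting probability of a false alarm before the change as Page's CUSUM of scores. To first order it is never slower than that CUSUM, nor than an oracle which knows the break date and discards the earlier data. For AR$(p)$ processes it matches the better of the two. For a drop of volatility in a GARCH$(p,q)$ process it beats both by an unbounded factor, except in the ARCH$(1)$ and ARCH$(2)$ models. When the intercept of a GARCH$(1,1)$ process falls to zero, its delay has exact order $n^{1/4}$, where $n$ is the historical sample size, while both competitors need order $n^{1/2}$ at least.

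\medskip
{\em Keywords:} Sequential change detection; Detection delay; Causal processes; Pseudo-true value; GARCH.

\section{Introduction}
Once the false alarms of a monitoring scheme are under control, its quality is measured by its detection delay. Observations that precede the change are usually regarded as a cause of delay, since they pull the updated estimator back towards the old parameter. Two situations suggest that this view is incomplete.

\begin{exam}[Stronger dependence]
The coefficient of an AR$(1)$ process increases in absolute value. The new observations then have a larger variance, so in a sample that mixes both regimes they move the least squares estimator by more than their share.
\end{exam}
\begin{exam}[Drop of volatility]
An exchange rate becomes tightly managed and its returns become very small. A GARCH model with a tiny intercept fits them so well that a few of them may make the estimator jump, even on a long sample.
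\end{exam}

We work in the framework of Chu {\it et al.} \cite{CSW}, where a stable historical sample $X_1,\dots,X_n$ is available. Berkes {\it et al.} \cite{BGHK} monitored GARCH processes through cumulated scores, and Kirch and Weber \cite{KW} studied Page's version of such detectors. Na {\it et al.} \cite{Na} re-estimated the parameter from all the data. Bardet and Kengne \cite{BK} objected that the old observations slow this estimator down. They re-estimated the parameter on every recent window, and bounded the delay by $O_P(n^{1/2+\eps})$. G\"osmann {\it et al.} \cite{GKD} proved consistency for a related detector.

Limit laws for delays were obtained by Aue and Horv\'ath \cite{AH} and Fremdt \cite{F14} for a mean, by Aue {\it et al.} \cite{ADFS} for ARMA residuals, by Kirch and Stoehr \cite{KS} for $U$-statistics and late changes, and by Horv\'ath {\it et al.} \cite{HTW} for GARCH scores. These are the closest earlier results. They concern cumulated sums, in which an additional pre-change observation only brings noise. We know of no such result when a nonlinear estimator is recomputed on each window.

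Let $(\xi_t)$ be iid with $E\xi_0=0$, $E\xi_0^2=1$ and $E\xi_0^4<\infty$, and let $\Theta\subset\mathbb R^d$ be compact. We consider the causal models of \cite{BW,BK},
\begin{equation}\label{model}
X_t=M_\theta(X_{t-1},X_{t-2},\dots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\dots),
\end{equation}
under the following alternative.

\medskip\noindent $\mathbf{H_1}$: {\it $\theta=\theta_0$ for $t\le k^*$ and $\theta=\theta_1\ne\theta_0$ for $t>k^*$, where $k^*/n\to t^*\in[1,\infty)$ and $(k^*-n)/\sqrt n\to\infty$.}

\medskip
A window in which the $j$ new observations make up a proportion $\lambda$ has length $j/\lambda$, and its estimator is close to a pseudo-true value $\theta_\lambda$. The detector of \cite{BK} multiplies the length by the displacement, so it responds to the largest ratio $\|\theta_\lambda-\theta_0\|/\lambda$, in a suitable norm. The value $\lambda=1$ gives the uncontaminated window and the limit $\lambda\to0$ gives the score. We show that this ratio determines the delay (Theorem \ref{th1}). Intermediate values of $\lambda$ can be arbitrarily better than both ends (Theorem \ref{thG}), and windows that straddle the break can even change the rate (Theorem \ref{thC}).

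We do not claim optimality among all stopping rules. Other weights give much shorter delays for a change in the mean, see Bastian and Kutta \cite{TWIN}. Here the weights are fixed, and the gain comes from re-estimation alone.

Section 2 contains the assumptions and the pseudo-true values. The results and examples are in Section 3. Section 4 gives a numerical illustration and Section 5 the proofs.

\section{Assumptions and definition of the pseudo-true values}
\subsection{Assumptions on the models}
Write $h_\theta=M_\theta^2$, $\partial$ for the derivative in $\theta$, $\|g\|_{\cal K}=\sup_{\theta\in\cal K}\|g(\theta)\|$, and $\|\cdot\|_r$ for the $L^r$ norm. The functions $f_\theta$ and $M_\theta$ are twice continuously differentiable in $\theta$. The first assumptions come from \cite{BK}.

\medskip\noindent{\bf Assumption D:} $\inf_{\theta,x}h_\theta(x)>0$.

\medskip\noindent{\bf Assumption K:} There is $\nu>2$ such that, for $i=0,1,2$, $\|\partial^i\Psi_\theta(0)\|_\Theta<\infty$ and
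$$\|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|_\Theta\le C\sum_{j\ge1}j^{-\nu}|x_j^e-y_j^e|.$$
This is required either with $e=1$ for $\Psi=f$ and $\Psi=M$, or with $e=2$ for $\Psi=h$ when $f=0$ (ARCH-type case).

\medskip
Let $a_j(\Psi_\theta)$ be coefficients in the same Lipschitz inequality for $i=0$ and a single $\theta$. The set $\Theta(r)$ is defined by $\sum_j\{a_j(f_\theta)+\|\xi_0\|_r\,a_j(M_\theta)\}<1$ if $e=1$, and by $\|\xi_0\|_r^2\sum_ja_j(h_\theta)<1$ if $e=2$. For $\theta\in\Theta(r)$, equation \eqref{model} has a causal stationary ergodic solution in $L^r$ \cite[Proposition 1 and Corollary 1]{BW}.

We assume $\theta_0,\theta_1\in\Theta\cap\Theta(4)$ and denote the two solutions by $X^{(0)}$ and $X^{(1)}$. The observed process equals $X^{(0)}$ up to $k^*$, and $\sup_t\|X_t\|_4<\infty$ \cite[Proposition 2.2]{BKW}. The law of $(X_{k^*+i})_{i\in\mathbb Z}$ does not depend on $n$.

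\medskip\noindent{\bf Assumption Id:} For $i=0,1$, if $(f_\theta,h_\theta)=(f_{\theta_i},h_{\theta_i})$ a.s.\ along $X^{(i)}$, then $\theta=\theta_i$.

\subsection{The estimator on a window}
Let $f^t_\theta$, $M_\theta^t$, $h^t_\theta$ be the values at $(X_{t-1},X_{t-2},\dots)$, and put
$$q_t(\theta)=(X_t-f^t_\theta)^2/h_\theta^t+\log h^t_\theta .$$
We write $\wh q_t$ when $X_0,X_{-1},\dots$ are replaced by $0$, and $q_t^{(i)}$ when $X$ is replaced by $X^{(i)}$. By {\bf Id}, the function $Q_i=Eq_0^{(i)}$ is minimal only at $\theta_i$.

For an interval $T$, the quasi-maximum likelihood estimator $\wh\theta(T)$ is any measurable minimizer of $\sum_{t\in T}\wh q_t$ over $\Theta$. Put $T_{\ell,k}=\{\ell,\dots,k\}$ and $\wh\theta_n=\wh\theta(T_{1,n})$. Let $F=E\partial^2q^{(0)}_0(\theta_0)$ and $G=\mathrm{Var}(\partial q_0^{(0)}(\theta_0))$. Their estimators $\wh F$ and $\wh G$ are the averages over $T_{1,n}$ of $\partial^2\wh q_t$ and $\partial\wh q_t\,\partial\wh q_t^{\,\top}$ at $\wh\theta_n$. Set $A=G^{-1/2}F$ and $\wh A=\wh G^{-1/2}\wh F$.

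\medskip\noindent{\bf Assumption R:} $E\|\partial^2q^{(0)}_0\|_V<\infty$ for a closed ball $V$ centred at $\theta_0$ and interior to $\Theta$. The matrices $F$ and $G$ are positive definite, and $\wh F$ and $\wh G$ are consistent.

\medskip
These are the usual regularity properties on which the procedure rests, see \cite[Section 2.3]{BK}. The last assumption is needed only for false alarms. A prime indicates that $\xi_0$ has been replaced by an independent copy.

\medskip\noindent{\bf Assumption P:} Along $X^{(0)}$, $\|q_0\|_\Theta+\|\partial^2q_0\|_V\in L^2$ and $\sum_{t\ge0}\big\|\,\|q_t-q_t'\|_\Theta+\|\partial^2q_t-\partial^2q'_t\|_V\big\|_2<\infty$.

\subsection{Windows that contain the break}
For $\lambda\in[0,1]$, let $\Theta_\lambda$ be the set of minimizers over $\Theta$ of
$$Q_\lambda=(1-\lambda)Q_0+\lambda Q_1 .$$
Its elements are pseudo-true values in the sense of White \cite{Wh}. Define
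$$\kl=\sup_{0<\lambda\le1}\ \min_{\theta\in\Theta_\lambda}\frac{\|A(\theta-\theta_0)\|}{\lambda},\qquad
\ku=\sup_{0<\lambda\le1}\ \max_{\theta\in\Theta_\lambda}\frac{\|A(\theta-\theta_0)\|}{\lambda}.$$
We write $\kappa$ when they coincide. This happens if each $\Theta_\lambda$ is a singleton, and more generally if every minimizer is a limit of unique minimizers at nearby values of $\lambda$, which allows the path to jump. The two ends of the path give
$$\kappa_1=\|A(\theta_1-\theta_0)\|\qquad\text{and}\qquad\kappa_0=\|\gamma\|,\quad\text{where }\gamma=-G^{-1/2}\partial Q_1(\theta_0).$$
The difference between $\kappa$ and $\kappa_0$ is that between a bias curve and its slope at the origin in robust statistics \cite{Ha}.

\begin{prop}\label{prop}
Under {\bf D}, {\bf K}, {\bf Id} and {\bf R}, we have $\max(\kappa_0,\kappa_1)\le\kl\le\ku<\infty$.
\end{prop}

\section{The detectors and asymptotic results}
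\subsection{The procedure and three competitors}
Fix a threshold $c>0$ and integers $0\le v_n=o(\sqrt n)$, and let $\Pi_{n,k}=\{n-v_n,\dots,k-v_n\}$. The procedure of \cite{BK} with constant boundary is
$$\wh C_{k,\ell}=\sqrt n\,\frac{k-\ell}{k}\,\big\|\wh A\big(\wh\theta(T_{\ell,k})-\wh\theta_n\big)\big\|,\qquad
\wh C_k=\max_{\ell\in\Pi_{n,k}}\wh C_{k,\ell},\qquad\tau(n)=\inf\{k>n:\wh C_k>c\}.$$
We compare it with three detectors:
\begin{itemize}
\item the oracle $\wh O_k=\max_{k^*<\ell\le k}\wh C_{k,\ell}$, with $\wh O_{k^*}=0$, which uses uncontaminated windows only;
\item Page's CUSUM of scores $\wh S_k=\max_{\ell\in\Pi_{n,k}}\frac{\sqrt n}{k}\big\|\wh G^{-1/2}\sum_{t=\ell}^k\partial\wh q_t(\wh\theta_n)\big\|$;
\item the detector $\wh D_k=\sqrt n\,\|\wh A(\wh\theta(T_{1,k})-\wh\theta_n)\|$ of Na {\it et al.}
\end{itemize}
For $Z\in\{C,O,S,D\}$, put $d_n(Z)=\inf\{j\ge0:\wh Z_{k^*+j}>c\}$. If there is no false alarm, $d_n(C)$ is the delay $\tau(n)-k^*$. Below, $W$ is a standard $d$-dimensional Brownian motion.

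\subsection{Asymptotic behaviour before the change}
\begin{Theo}\label{th0}
Assume {\bf D}, {\bf K}, {\bf Id}, {\bf R} and {\bf P}. Then $\max_{n<k\le k^*}|\wh C_k-\wh S_k|=o_P(1)$. For both detectors, the probability of an alarm up to $k^*$ tends to $P\{\Xi>c\}<1$, where
$$\Xi=\sup_{1\le u\le w\le t^*}\frac1w\,\|W(w)-W(u)-(w-u)W(1)\|.$$
Assumption {\bf P} follows from {\bf D} and {\bf K} if $\theta_0\in\Theta(16)$.
\end{Theo}

This is the Page-type limit of Fremdt \cite{F15}. The arXiv version of \cite{BK} states a different null limit, obtained by replacing $W(w)-W(u)$ with $W(w-u)$. We do not use it, and our results hold for every $c>0$.

\subsection{Asymptotic behaviour after the change}
Define
$$\Phi(x)=\sup_{1\le u\le t^*}\|W(t^*)-W(u)-(t^*-u)W(1)+x\gamma\|,\qquad\zeta=\inf\{x\ge0:\Phi(x)>ct^*\}.$$
Let $\zeta_D\ge\zeta$ be defined in the same way with the single value $u=1$.

\begin{Theo}\label{th1}
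Assume {\bf D}, {\bf K}, {\bf Id} and {\bf R}. Under $H_1$, in distribution on $[0,\infty]$,
$$\frac{d_n(O)}{\sqrt n}\to\frac{ct^*}{\kappa_1},\qquad\frac{d_n(S)}{\sqrt n}\to\zeta,\qquad\frac{d_n(D)}{\sqrt n}\to\zeta_D .$$
Moreover,
$$\min\Big\{\frac{ct^*}{\ku},\frac{d_n(S)}{\sqrt n}\Big\}-o_P(1)\le\frac{d_n(C)}{\sqrt n}\le\min\Big\{\frac{ct^*}{\kl},\frac{d_n(S)}{\sqrt n}\Big\}+o_P(1).$$
In particular, if $\kl=\ku$, then $d_n(C)/\sqrt n\to\min\{ct^*/\kappa,\zeta\}$ in distribution.
\end{Theo}

\begin{rem}
\begin{enumerate}
\item By Proposition \ref{prop}, $\wh C$ is to first order at least as fast as its three competitors with the same threshold. If $\kl>\kappa_1$, then with probability tending to one the alarm comes before any uncontaminated window reaches the threshold.
\item If $t^*=1$ and $\kl=\ku$, the limits are constants: $c/\kappa$ for $C$, $c/\kappa_1$ for $O$, and $c/\kappa_0$ for $S$ and $D$.
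\item Since $\Phi(x)\le\Phi(0)+x\kappa_0$, the limit law has an atom at $ct^*/\kappa$ whenever $\kappa>\kappa_0$. Its mass is at least $P\{\Phi(0)<ct^*(1-\kappa_0/\kappa)\}>0$.
\item All limits are functionals of the same $W$. So under {\bf P} the convergences also hold conditionally on $\tau(n)>k^*$, with the limits conditioned on $\Xi\le c$.
\end{enumerate}
\end{rem}

\subsection{Examples}
\subsubsection{AR$(p)$ processes}
Let $X_t=\theta^\top(X_{t-1},\dots,X_{t-p})^\top+\xi_t$, and let $\Gamma_i$ be the covariance matrix of the regressors under $X^{(i)}$. Then $Q_i(\theta)=1+(\theta-\theta_i)^\top\Gamma_i(\theta-\theta_i)$ and $A=\Gamma_0^{1/2}$. Take $\Theta$ large enough to contain the unconstrained minimizers
$$\theta_\lambda=\theta_0+\lambda\big((1-\lambda)\Gamma_0+\lambda\Gamma_1\big)^{-1}\Gamma_1(\theta_1-\theta_0).$$
Let $\mu_i>0$ be the eigenvalues of $A^{-1}\Gamma_1A^{-1}$, and $z_i$ the coordinates of $A(\theta_1-\theta_0)$ in an orthonormal eigenbasis. Then
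$$\frac{\|A(\theta_\lambda-\theta_0)\|^2}{\lambda^2}=\sum_i\frac{z_i^2\mu_i^2}{(1-\lambda+\lambda\mu_i)^2}.$$
This is convex in $\lambda$, so $\kappa=\max(\kappa_0,\kappa_1)$. As $\zeta\le ct^*/\kappa_0$, Theorem \ref{th1} gives
$$d_n(C)=\min\{d_n(O),d_n(S)\}+o_P(\sqrt n).$$
For $p=1$ we have $\kappa_0/\kappa_1=(1-\theta_0^2)/(1-\theta_1^2)$. Thus $\kappa>\kappa_1$ exactly when $|\theta_1|>|\theta_0|$.

\subsubsection{GARCH$(p,q)$ processes}
Let $p\ge1$, $q\ge0$, $f=0$ and $\theta=(\omega,\vartheta)$. The vector $\vartheta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ ranges over a compact set $\Lambda\subset[0,\infty)^{p+q}$ on which $\sum\beta_j<1$. The conditional variance is
$$h^t_\theta=\frac{\omega}{1-\sum\beta_j}+\sum_{j\ge1}\psi_j(\vartheta)X_{t-j}^2,\qquad\text{where}\quad\sum_j\psi_j(\vartheta)z^j=\frac{\sum\alpha_iz^i}{1-\sum\beta_jz^j}.$$
Assume that $\theta_0=(\omega_0,\vartheta_0)\in\Theta(4)$, that $\vartheta_0$ is interior to $\Lambda$, and that its two polynomials are coprime. Assume also that $\xi_0$ has a bounded density which is bounded away from $0$ near the origin.

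The change multiplies the stationary variance by $s\in(0,1)$. That is, $\theta_1=(s\omega_0,\vartheta_0)$, and we take $\Theta=[s\omega_0/2,\bar\omega]\times\Lambda$ with $\bar\omega>\omega_0>0$. Then {\bf D}, {\bf K}, {\bf Id} and {\bf R} hold \cite{BHK,BGHK,FZ}, and $A$ does not depend on $s$.

With $\varphi(y)=y-1-\log y$, define along $X^{(0)}$
$$I(\theta)=E\varphi\big(h^0_{\theta_0}/h^0_\theta\big)\in[0,\infty],\qquad\theta\in[0,\bar\omega]\times\Lambda .$$
It equals $Q_0(\theta)-Q_0(\theta_0)$ when $\omega>0$. Let $I^\dagger$ be its minimum on the face $\{\omega=0\}$, attained on the set $\Theta^\dagger$. So $\Theta^\dagger$ consists of the best fits without intercept to the {\it pre-change} process.

\begin{Theo}\label{thG}
As $s\to0$, the constants $\kappa_0$ and $\kappa_1$ stay bounded.
\begin{enumerate}
\item If $q=0$ and $p\le2$, then $\ku$ stays bounded.
\item If $q\ge1$ or $p\ge3$, then $0<I^\dagger<\infty$ and
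$$0<\min_{\theta\in\Theta^\dagger}\frac{\|A(\theta-\theta_0)\|}{I^\dagger}\le\liminf_{s\to0}\frac{\kl}{\log(1/s)}\le\limsup_{s\to0}\frac{\ku}{\log(1/s)}\le\max_{\theta\in\Theta^\dagger}\frac{\|A(\theta-\theta_0)\|}{I^\dagger}.$$
\end{enumerate}
\end{Theo}

The threshold $p=3$ appears because $\|z\|^{-2}$ is integrable near the origin of $\mathbb R^p$ only when $p\ge3$.

\subsubsection{Collapse of a GARCH$(1,1)$ process}\label{coll}
We now let the drop grow with $n$. Take $p=q=1$, $\delta>0$ and
$$\Theta=\{(\omega,\alpha,\beta):\ 0\le\omega\le\bar\omega,\ \alpha\ge\delta,\ \beta\ge\delta,\ \alpha+\beta\le1\}.$$
Assumption {\bf D} fails on this set. As $\wh q_1$ is undefined at $\omega=0$, we set $\wh q_1\equiv0$. Let $\theta_0\in\Theta(4)$ be interior to $\Theta$, and let $\xi_0$ have a bounded density and moments of all orders. After the change the parameter is $\theta_1=(s_n\omega_0,\alpha_0,\beta_0)$, with $0\le s_n<1$ and $s_n\to0$. Put
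$$r_n=\max\Big\{n^{1/4},\frac{\sqrt n}{\log(1/s_n)}\Big\}=o(\sqrt n),$$
so that $r_n=n^{1/4}$ when $s_n=0$.

\begin{Theo}\label{thC}
In this setting the conclusions of Theorem \ref{th0} hold. There are constants $0<c_1<c_2$ such that, conditionally on $\tau(n)>k^*$ and with probability tending to one,
$$c_1r_n\le\tau(n)-k^*\le c_2r_n,$$
and every window with $\wh C_{\tau(n),\ell}>c$ has length between $c_1\sqrt n$ and $c_2\sqrt n$. Uniformly over these windows, $\wh\omega\to0$ and $\wh\alpha+\wh\beta\to1$ in conditional probability.

On the other hand, $P\{0<d_n(Z)\le J_n\}\to0$ for $Z\in\{O,S,D\}$ and every sequence $J_n=o(\sqrt n)$.
\end{Theo}

The alarm is thus raised by a window made almost entirely of pre-change data, on which the fitted model is an integrated GARCH far from both $\theta_0$ and $\theta_1$. Spurious integration under neglected breaks is a known nuisance when each regime fills a fixed share of the sample \cite{MS,Hi}. Here it is caused by a vanishing share, and it is what makes the procedure fast.

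\section{A numerical illustration}
Bardet and Kengne simulate an AR$(1)$ change from $0.2$ to $-0.5$. For this change, $\kappa_1\approx0.714$ and $\kappa=\kappa_0\approx0.914$. Take $n=1000$, $k^*=1250$ and their threshold $c=1.954$. To first order, uncontaminated windows need $ct^*\sqrt n/\kappa_1\approx108$ observations, whereas Theorem \ref{th1} bounds the delay by $ct^*\sqrt n/\kappa\approx84$. The mean delay in their Table 7 is $76.89$. We have run no new simulations.

\section{Proofs of the main results}
The letter $C$ denotes constants. For an interval $T$, put $T^-=T\cap(-\infty,k^*]$, $T^+=T\setminus T^-$, $m=|T|$ and $m_0=|T^-|$. The symbols $o_P$ and $O_P$ are uniform over the windows under consideration. We use three standard facts.

First, $\eta_t=-G^{-1/2}\partial q_t^{(0)}(\theta_0)$ is a stationary ergodic martingale difference sequence with identity covariance. Hence $n^{-1/2}\sum_{1\le t\le nu}\eta_t$ converges weakly to $W(u)$ \cite[Theorem 23.1]{Bi}. Its sums over subintervals of $[1,k^*]$ are therefore $O_P(\sqrt n)$, and they are $o_P(\sqrt n)$ over lengths $o(n)$. Put
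$$B_n(i)=\frac1{\sqrt n}\Big(\sum_{t=k^*-i+1}^{k^*}\eta_t-\frac in\sum_{t=1}^n\eta_t\Big),\qquad\Phi_n(x)=\max_{0\le i\le k^*-n+v_n+1}\|B_n(i)+x\gamma\|.$$
Then $\Phi_n\to\Phi$ weakly, for uniform convergence on compact sets.

Second, a continuous seminorm of $W$, such as $\Xi$ or $\Phi(0)$, has a distribution function that is positive and log-concave on $(0,\infty)$ \cite{Bo}. It therefore has no positive atom.

Third, let $(Y_t)$ be a centred stationary ergodic sequence of continuous functions on a compact set, with integrable supremum norm. The ergodic theorem, forwards and backwards in time, gives
\begin{equation}\label{erg}
\max_{T\subset\cal T}\Big\|\sum_{t\in T}Y_t\Big\|=o_P(|{\cal T}|),\qquad\sup_{i\ge i_n}\Big\|\frac1i\sum_{t=k^*-i+1}^{k^*}Y_t\Big\|=o_P(1),
\end{equation}
for deterministic intervals with $|{\cal T}|\to\infty$ and for $i_n\to\infty$.

The three lemmas below are stated under {\bf D}, {\bf K}, {\bf Id} and {\bf R}.

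\begin{lem}\label{l1}
{\rm(i)} $\sum_{t\ge1}\big(\|\wh q_t-q_t\|_\Theta+\|\partial\wh q_t-\partial q_t\|_V\big)=O_P(1)$.

{\rm(ii)} If $N_n\to\infty$, then uniformly over intervals $T\subset(k^*,k^*+N_n]$,
$$\Big\|\sum_T(q_t-Q_1)\Big\|_\Theta+\Big\|\sum_T(\partial q_t-\partial Q_1)\Big\|_V=o_P(N_n).$$
\end{lem}
\begin{proof}
Let $U_t=(X_t,\partial^if^t_\theta,\partial^iM_\theta^t)_{i\le2}$ if $e=1$, and $U_t=(X_t^2,\partial^ih^t_\theta)_{i\le2}$ if $e=2$. By {\bf K}, $\|U_t\|_\Theta$ and its truncated version $\|\wh U_t\|_\Theta$ are bounded in $L^{4/e}$. By {\bf D}, both $q_t$ and $\partial q_t$ have the form $H(U_t)$, where
$$\|H(u)\|\le C(1+\|u\|)^{4/e},\qquad\|H(u)-H(w)\|\le C(1+\|u\|+\|w\|)^{4/e}\|u-w\|.$$

(i) We have $\|\wh U_t-U_t\|_\Theta\le Ct^{-\nu/2}\sum_{i\ge0}(1+i)^{-\nu/2}|X_{-i}|^e$. The last series is a.s.\ finite, and $\sum_tt^{-\nu/2}(1+\|U_t\|_\Theta+\|\wh U_t\|_\Theta)^{4/e}$ has bounded expectation.

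(ii) The sequence $\Delta_i=\|X_{k^*+i}^e-(X^{(1)}_{k^*+i})^e\|_{4/e}$ is bounded and does not depend on $n$. Since $\theta_1\in\Theta(4)$, it satisfies $\Delta_i\le\sum_{j\ge1}b_j\Delta_{i-j}$ for $i\ge1$, with $b_j\ge0$ and $\sum b_j<1$. Taking upper limits gives $\Delta_i\to0$. Hence $\|U_{k^*+i}-U^{(1)}_{k^*+i}\|_\Theta\to0$ in $L^{4/e}$. So $\|H(U_{k^*+i})-H(U^{(1)}_{k^*+i})\|_\Theta\to0$ in probability, and in $L^1$ by uniform integrability. Take Ces\`aro means and apply \eqref{erg} along $X^{(1)}$.
\end{proof}

Define
$$\Sigma(T,\theta)=\frac1{\sqrt n}\Big(\sum_{T^-}\eta_t-\frac{m_0}{n}\sum_{t=1}^n\eta_t-G^{-1/2}\sum_{T^+}\partial q_t(\theta)\Big).$$

\begin{lem}\label{l2}
Consider a possibly random family of intervals $T\subset[1,\infty)$ on which $\|\sum_{T^+}\partial q_t\|_V=O_P(\sqrt n)$.

{\rm(i)} We have $-n^{-1/2}\wh G^{-1/2}\sum_T\partial\wh q_t(\wh\theta_n)=\Sigma(T,\wh\theta_n)+o_P(1)$.

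{\rm(ii)} If moreover $\wh\theta(T)-\theta_0=o_P(1)$ and $\|m_0^{-1}\sum_{T^-}\partial^2q_t-\partial^2Q_0\|_V=o_P(1)$, then
$$n^{-1/2}m_0\,\wh A\big(\wh\theta(T)-\wh\theta_n\big)=\Sigma\big(T,\wh\theta(T)\big)+o_P(1).$$
\end{lem}
\begin{proof}
In case (ii), all the estimators are interior to $V$ with probability tending to one. The first-order condition, Lemma \ref{l1}(i) and Taylor's formula on $T^-$ give
$$0=\sum_{T^-}\partial q_t(\theta_0)+m_0\big(F+o_P(1)\big)\big(\wh\theta(T)-\theta_0\big)+\sum_{T^+}\partial q_t\big(\wh\theta(T)\big)+O_P(1).$$
Both sums are $O_P(\sqrt n)$, so
$$m_0A\big(\wh\theta(T)-\theta_0\big)=\sum_{T^-}\eta_t-G^{-1/2}\sum_{T^+}\partial q_t\big(\wh\theta(T)\big)+o_P(\sqrt n).$$
By \eqref{erg} and Lemma \ref{l1}(i), this applies to $T_{1,n}$ and gives $nA(\wh\theta_n-\theta_0)=\sum_1^n\eta_t+o_P(\sqrt n)$. Subtraction proves (ii). For (i), expand $\sum_{T^-}\partial q_t(\wh\theta_n)$ around $\theta_0$, and use $\|\sum_{T^-}(\partial^2q_t-\partial^2Q_0)\|_V=o_P(n)$ together with the expansion of $\wh\theta_n$.
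\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
The value $\lambda=1$ gives $\kl\ge\kappa_1$. By compactness, $\Theta_\lambda$ shrinks to $\theta_0$ as $\lambda\to0$. Its elements then satisfy $(1-\lambda)(F+o(1))(\theta-\theta_0)=-\lambda\,\partial Q_1(\theta)$. Hence $A(\theta-\theta_0)/\lambda\to\gamma$ uniformly on $\Theta_\lambda$. This gives $\kl\ge\kappa_0$ and, since $\Theta$ is bounded, $\ku<\infty$.
\end{proof}

\begin{lem}\label{l3}
Fix $N>0$. Uniformly in $0\le j\le N\sqrt n$, with $k=k^*+j$ and $x=j/\sqrt n$,
$$\max\{\kl x,\Phi_n(x)\}-o_P(1)\le t^*\wh C_k\le\max\{\ku x,\Phi_n(x)\}+o_P(1),$$
$$t^*\wh O_k=\kappa_1x+o_P(1),\qquad t^*\wh S_k=\Phi_n(x)+o_P(1),\qquad t^*\wh D_k=\|B_n(k^*-n)+x\gamma\|+o_P(1).$$
\end{lem}
\begin{proof}
{\bf Step 1: upper bound for short windows.} Fix $R$. Let $T=T_{\ell,k}$ with $m\le R\sqrt n$, and put $\lambda=|T^+|/m$. Lemma \ref{l1}, \eqref{erg} and the consistency of $\wh\theta_n$ and $\wh A$ give
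\begin{equation}\label{short}
\Big\|\sum_T\wh q_t-mQ_\lambda\Big\|_\Theta=o_P(\sqrt n),\qquad t^*\wh C_{k,\ell}=\frac{m}{\sqrt n}\big\|A\big(\wh\theta(T)-\theta_0\big)\big\|+o_P(1).
\end{equation}
For each $\eps>0$ there is $\eps'>0$ such that, for all $\lambda\in[0,1]$ and $\theta\in\Theta$,
$$Q_\lambda(\theta)\le\min Q_\lambda+\eps'\quad\Longrightarrow\quad\|A(\theta-\theta_0)\|\le\ku\lambda+\eps .$$
Otherwise a limit point $(\lambda,\theta)$ of counterexamples would satisfy $\theta\in\Theta_\lambda$, and would contradict either the definition of $\ku$ or $\Theta_0=\{\theta_0\}$.

By \eqref{short}, this implication applies to $\wh\theta(T)$ when $m\ge\eps\sqrt n$. Shorter windows contribute at most $C\eps+o_P(1)$. Since $m\lambda\le j$ and $\eps$ is arbitrary,
$$t^*\wh C_{k,\ell}\le\ku x+o_P(1).$$
This holds for each fixed $R$. By a diagonal argument it holds for $m\le R_n\sqrt n$, for some $R_n\to\infty$ with $R_n=o(\sqrt n)$.

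{\bf Step 2: lower bound from short windows.} Fix $\lambda\in(0,1]$ and $\eps>0$. For $j\ge\eps\sqrt n$, take the window of length $\lceil j/\lambda\rceil$ that ends at $k$. Its left end lies in $\Pi_{n,k}$ for large $n$, because $v_n=o(\sqrt n)$ and $(k^*-n)/\sqrt n\to\infty$. By \eqref{short}, its estimator is within $o_P(1)$ of $\Theta_\lambda$. Therefore
$$t^*\wh C_k\ge x\min_{\theta\in\Theta_\lambda}\|A(\theta-\theta_0)\|/\lambda-o_P(1).$$
Since $\lambda$ and $\eps$ are arbitrary, $t^*\wh C_k\ge\kl x-o_P(1)$. Likewise $\wh\theta(T)=\theta_1+o_P(1)$ on uncontaminated windows with $m\ge\eps\sqrt n$, which gives the formula for $\wh O_k$.

{\bf Step 3: long windows.} If $m>R_n\sqrt n$, then $T^-$ ends at $k^*$, $|T^+|=j$ and $m_0/m\to1$. Moreover $\|\sum_{T^+}q_t\|_\Theta=O_P(\sqrt n)=o_P(m_0)$. By the second part of \eqref{erg}, the hypotheses of Lemma \ref{l2}(ii) hold. With Lemma \ref{l1}(ii) we obtain
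$$t^*\wh C_{k,\ell}=\|B_n(m_0)+x\gamma\|+o_P(1).$$
These windows account for all indices $i>R_n\sqrt n$ in $\Phi_n(x)$. For the other indices $B_n(i)=o_P(1)$, so $\|B_n(i)+x\gamma\|=\kappa_0x+o_P(1)\le\kl x+o_P(1)$. With Steps 1 and 2, this proves both bounds on $\wh C_k$.

The same argument applies to $T_{1,k}$ and gives the formula for $\wh D_k$, since $B_n(k^*)=B_n(k^*-n)$. Finally, Lemmas \ref{l2}(i) and \ref{l1}(ii) give
$$t^*\wh S_k=\max_{\ell\in\Pi_{n,k}}\big\|B_n(m_0)+n^{-1/2}|T^+|\gamma\big\|+o_P(1).$$
Windows with $m_0=0$ contribute at most $\kappa_0x\le\Phi_n(x)$. The only indices of $\Phi_n$ that may be missing are $i\le v_n$, and their terms are within $o_P(1)$ of the term $i=v_n+1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th0}]
We use the following invariance principle \cite{Han,Wu}. If $Y_t=g(\xi_t,\xi_{t-1},\dots)$ is centred and square integrable, with $\sum_t\|Y_t-Y'_t\|_2<\infty$, then its normalized partial sums converge weakly to a multiple of Brownian motion. In particular, its sums over subintervals of $[1,k^*]$ of length at most $\sqrt n$ are uniformly $o_P(\sqrt n)$.

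Let $Y_t(\theta)$ be $q_t$ on $\Theta$, or an entry of $\partial^2q_t$ on $V$. Cover the domain by finitely many sets $\cal B$ with $E(\sup_{\cal B}Y_t-\inf_{\cal B}Y_t)\le\eps$. By {\bf P}, the invariance principle applies to each centred supremum and infimum. As $\eps$ is arbitrary,
$$\max_{T\subset[1,k^*],\,m\le\sqrt n}\ \sup_\theta\Big|\sum_T(Y_t-EY_t)\Big|=o_P(\eps_n\sqrt n)$$
for some deterministic $\eps_n\to0$.

A window with $m\ge\eps_n\sqrt n$ splits into at most $1+2m/\sqrt n$ such intervals. So the averages of $q_t$ and $\partial^2q_t$ converge uniformly over these windows, and Lemma \ref{l2}(ii) gives
$$\wh C_{k,\ell}=\frac nk\|\Sigma(T_{\ell,k},\theta_0)\|+o_P(1).$$
For $m<\eps_n\sqrt n$ both sides are $o_P(1)$, the left one because $\Theta$ is bounded. Lemma \ref{l2}(i) gives the same expansion for the scores. The limit follows from the weak convergence to $W$.

Now let $\theta_0\in\Theta(16)$. The functions that express $q_t$ and $\partial^2q_t$ in terms of $U_t$, and their local Lipschitz constants, grow at most like $(1+\|u\|)^{5-e}$. Along $X^{(0)}$, the numbers $\Delta_t=\|X_t^e-(X'_t)^e\|_{16/e}$ satisfy $\Delta_t\le\sum_{j=1}^tb_j\Delta_{t-j}$ for $t\ge1$, with $\sum b_j<1$. They are therefore summable, and so are the $L^{16/e}$ norms of $\|U_t-U'_t\|_\Theta$. Since $2(6-e)\le16/e$, H\"older's inequality gives {\bf P}.
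\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Fix $N>ct^*/\kappa_1$. By Skorokhod's representation, we may assume that the partial sum process and the remainders in Lemma \ref{l3} converge almost surely.

The function $\Phi$ is convex and $\Phi(0)\ne ct^*$ a.s. Hence $\Phi<ct^*$ on $[0,\zeta)$ and, if $\zeta<\infty$, $\Phi>ct^*$ immediately to the right of $\zeta$. Uniform convergence then gives $\min\{d_n(S)/\sqrt n,N\}\to\min\{\zeta,N\}$. The same argument applies to $D$ and $O$, and $N$ is arbitrary.

It also applies to the convex functions $\max\{\kl x,\Phi(x)\}$ and $\max\{\ku x,\Phi(x)\}$, which enclose $t^*\wh C_k$ in the limit. Their passage times above $ct^*$ are $\min\{ct^*/\kl,\zeta\}$ and $\min\{ct^*/\ku,\zeta\}$, both smaller than $N$. This proves the bounds on $d_n(C)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thG}]
Constants do not depend on $s$. Put $L=\log(1/s)$. By Fatou's lemma, $I$ is lower semicontinuous. It vanishes only at $\theta_0$, even on the face $\omega=0$. Indeed, $\xi_0^2$ is not degenerate, so $h^0_\theta=h^0_{\theta_0}$ a.s.\ forces the two ARCH$(\infty)$ expansions to agree, including their constant terms. Thus $I^\dagger>0$, and $I$ is bounded away from $0$ outside each neighbourhood of $\theta_0$.

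Since $X^{(1)}=\sqrt s\,X^{(0)}$, for a small fixed ball $V$ we have
\begin{equation}\label{Q1}
Q_1(\theta)\ge\log\omega,\qquad Q_1(s\omega_0,\vartheta)=Q_0(\omega_0,\vartheta)-L,\qquad\|Q_1\|_V+\|\partial Q_1\|_V\le C .
\end{equation}
So $\kappa_0$ is bounded, and $\kappa_1$ clearly is. The set $\Theta_\lambda$ minimizes $H_\lambda=(1-\lambda)I+\lambda Q_1$. On $V$ we have $I(\theta)\ge\|\theta-\theta_0\|^2/C$, so the inequality $H_\lambda(\theta)\le H_\lambda(\theta_0)$ gives
\begin{equation}\label{loc}
\|\theta-\theta_0\|\le C\lambda\qquad\text{for }\theta\in\Theta_\lambda\cap V,\ \lambda\le1/2 .
\end{equation}

{\bf Case 1: $q=0$ and $p\le2$.} For $C$ large, the event $\{X_{-3}^2+X_{-4}^2\le C\}$ has positive probability, and it is independent of $(\xi_{-1},\xi_{-2})$. On this event, $h^0_\theta\le\omega+C'(\xi_{-1}^2+\xi_{-2}^2)$ as soon as $\xi_{-1}^2+\xi_{-2}^2\le1$. Since $\varphi(y)\ge y/2-1$ and $h^0_{\theta_0}\ge\omega_0$, for a small fixed $\eps$ we get
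$$1+I(\theta)\ge\frac1C\int_{z\in\mathbb R^2,\,\|z\|\le\eps}\frac{dz}{\omega+C'\|z\|^2}.$$
Hence $\log(1/\omega)\le C(1+I(\theta))$. For $\theta\in\Theta_\lambda$, \eqref{Q1} now yields $(1-\lambda)I(\theta)\le C\lambda(1+I(\theta))$. So there is $\lambda_0\in(0,1/2]$, independent of $s$, such that $\Theta_\lambda\subset V$ for $\lambda\le\lambda_0$. Use \eqref{loc} for $\lambda\le\lambda_0$, and the boundedness of $\Theta$ for $\lambda>\lambda_0$.

{\bf Case 2: $q\ge1$ or $p\ge3$.} Now $\psi_1,\psi_2,\psi_3$ are positive at $\vartheta_0$, so
$$1\le h^0_{\theta_0}/h^0_{(0,\vartheta_0)}\le1+C/(\xi_{-1}^2+\xi_{-2}^2+\xi_{-3}^2).$$
The right side is integrable, so $I^\dagger<\infty$. Take $(0,\vartheta^\dagger)\in\Theta^\dagger$. Then $I(s\omega_0,\vartheta^\dagger)\to I^\dagger$ by dominated convergence. Indeed $\varphi$ is convex, so the integrand is at most the sum of its values at $\omega=0$ and $\omega=\omega_0$.

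Consider a sequence $s\to0$ and points $\theta^s\in\Theta_{\lambda_s}$ such that $\lambda_sL\to u<\infty$ and $\theta^s\to\theta^\infty$. Comparison with $\theta_0$ and with $(s\omega_0,\vartheta^\dagger)$ gives
$$\limsup H_{\lambda_s}(\theta^s)\le\min\{0,I^\dagger-u\}.$$
By the first inequality in \eqref{Q1}, there are two possibilities.
\begin{enumerate}
\item[(a)] The intercept of $\theta^\infty$ is positive. Then $\liminf H_{\lambda_s}(\theta^s)\ge I(\theta^\infty)$, so $\theta^\infty=\theta_0$ and $u\le I^\dagger$.
\item[(b)] The intercept of $\theta^\infty$ is zero. Since $\omega\ge s\omega_0/2$ on $\Theta$, we have $\liminf H_{\lambda_s}(\theta^s)\ge I(\theta^\infty)-u$. So $\theta^\infty\in\Theta^\dagger$ and $u\ge I^\dagger$.
\end{enumerate}
The ratio $\|A(\theta^s-\theta_0)\|/(\lambda_sL)$ tends to $0$ in case (a), by \eqref{loc}. It also tends to $0$ if $\lambda_sL\to\infty$. In case (b) it tends to $\|A(\theta^\infty-\theta_0)\|/u$. Passing to subsequences proves the upper bound. For the lower bound take $\lambda_s=u/L$ with $u>I^\dagger$, which forces case (b), and let $u$ decrease to $I^\dagger$.
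\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thC}]
{\bf Step 1: replacing Assumption D.} Along $X^{(0)}$, we have $h_\theta^t\ge\delta^J\omega_0\sum_{j=1}^J\xi_{t-j}^2$ for every $J$. As the density is bounded, $\|1/h^t\|_\Theta$ has moments of all orders. So do $\|\partial h^t/h^t\|_V$ and $\|\partial^2h^t/h^t\|_V$ for a small ball $V$ \cite{BHK,FZ}. Also $\theta_0\in\Theta(r)$ for some $r>4$. Hence $\|q_t\|_\Theta$ and $\|\partial^2q_t\|_V$ lie in $L^{2+\eps}$ for some $\eps>0$. As in the preceding proof, $I=Q_0-Q_0(\theta_0)$ vanishes only at $\theta_0$, and it is now continuous on $\Theta$.

The differences in {\bf P} are bounded by $\|U_t-U'_t\|_\Theta$ times a polynomial in $\|U_t\|_\Theta$, $\|1/h^t\|_\Theta$ and their primed copies. The first factor decays geometrically in $L^2$, because $\|\beta_0+\alpha_0\xi_0^2\|_2<1$. So the differences decay geometrically in $L^a$ for some $a>0$, and in $L^2$ by interpolation. Thus {\bf P} holds.

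By induction, $X_t^2\le(X_t^{(0)})^2$ for all $t$. Since {\bf D} and {\bf K} hold on $V$, the bound on the gradients in Lemma \ref{l1}(i) is unchanged. For $t\ge2$ and $\theta\in\Theta$,
$$0\le h^t_\theta-\wh h^t_\theta\le(1-\delta)^tY,\qquad\wh h^t_\theta\ge\delta^{1+(t-k^*)_+}\,\omega_0\,\xi^2_{\min(t-1,k^*)},$$
where $Y=\sum_{i\ge0}(1-\delta)^{i-1}X_{-i}^2$. Also $|\wh q_t-q_t|\le(1+X_t^2/\wh h^t)(h^t-\wh h^t)/\wh h^t$. For $n$ large and $2\le t\le k^*+\sqrt n$, this gives $\|\wh q_t-q_t\|_\Theta\le(1-\delta)^{t/2}Y\,\tilde Y_t$ with $E\tilde Y_t^{1/8}\le C$. So Lemma \ref{l1}(i) holds for the sum over $t\le k^*+\sqrt n$, which is all that we use.

It follows that $\wh\theta_n$ is consistent, and {\bf R} holds by the classical theory on $V$. The proofs of Lemma \ref{l2} and Theorem \ref{th0} now apply. In particular $P\{\tau(n)>k^*\}$ has a positive limit.

{\bf Step 2: the post-change contrast.} Put $L_n=\log(1/s_n)\in(0,\infty]$. For $t=k^*+i$ with $i\ge1$, there are variables $Y_i\ge0$ with $EY_i\le C$ such that
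\begin{equation}\label{post}
\inf_\Theta q_t\ge-C\min(i,L_n)-Y_i,\qquad q_t(\theta_1)\le-\frac{\min(i,L_n)}C+Y_i,\qquad\|q_t\|_V+\|\partial q_t\|_V\le Y_i .
\end{equation}
To see this, write $\sigma_t^2=h^t_{\theta_1}$. The first bound follows from $q_t\ge1+\log(\sigma_t^2\xi_t^2)$ and $\sigma_t^2\ge\max(s_n\omega_0,\delta^iX_{k^*}^2)$. For the second, the recursion $\sigma_{t+1}^2=s_n\omega_0+(\beta_0+\alpha_0\xi_t^2)\sigma_t^2$ gives $E\sigma_t^2\le C(s_n+(\alpha_0+\beta_0)^i)$, and
$$q_t(\theta_1)=\xi_t^2+\log\sigma_t^2\le\xi_t^2+\log E\sigma_t^2+\sigma_t^2/E\sigma_t^2 .$$
The third follows from $X_t^2\le(X^{(0)}_t)^2$ and the bounds in the proof of Lemma \ref{l1}.

Put $g(j)=j\min(j,L_n)$. Then $g(j)/2\le\sum_{i\le j}\min(i,L_n)\le g(j)$. Also $g(r_n)=\sqrt n$, so
\begin{equation}\label{g}
\min(a,a^2)\sqrt n\le g(ar_n)\le\max(a,a^2)\sqrt n\qquad(a>0).
\end{equation}

{\bf Step 3: two kinds of windows.} Fix $J_n=o(\sqrt n)$. We may enlarge it so that $J_n/r_n\to\infty$. Consider the windows that end at $k=k^*+j$ with $0\le j\le J_n$, and note that $\sum_{i\le J_n}Y_i=o_P(\sqrt n)$.

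Since $\Theta$ is bounded, there is $c_0>0$ such that $\wh C_{k,\ell}\le c/2+o_P(1)$ whenever $m\le c_0\sqrt n$. For the other windows, \eqref{erg} gives, uniformly in $\theta$,
\begin{equation}\label{dec}
\sum_T\big(\wh q_t(\theta)-\wh q_t(\theta_0)\big)=m_0I(\theta)+\sum_{T^+}q_t(\theta)+o_P(m_0).
\end{equation}
The left side is nonpositive at $\wh\theta(T)$. Call such a window {\it regular} if $\wh\theta(T)\in V$, and {\it singular} otherwise.

On regular windows, \eqref{post} and \eqref{dec} give $I(\wh\theta(T))=o_P(1)$. Lemma \ref{l2}(ii) then yields
$$t^*\wh C_{k,\ell}=\|B_n(m_0)\|+o_P(1).$$
On singular windows, $I(\wh\theta(T))$ is bounded away from $0$. Insert in \eqref{dec} the first bound of \eqref{post}, and then the bound $q_t\ge\log\omega$. With probability tending to one, all singular windows satisfy
\begin{equation}\label{sing}
m_0\le Cg(j)\qquad\text{and}\qquad\wh\omega\le\exp\big(-\sqrt n/(CJ_n)\big).
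\end{equation}

{\bf Step 4: the delay.} By \eqref{sing} there is no singular window at $j=0$, so $t^*\wh C_{k^*}\ge\Phi_n(0)-o_P(1)$. Suppose that $\wh C_{k^*}\le c$ and that a regular window exceeds $c$ at some $j\le J_n$. Then $|\Phi_n(0)-ct^*|\le o_P(1)$, and the probability of this tends to $0$. Outside that event, an alarm at $0<j\le J_n$ comes from singular windows only. By \eqref{sing} it requires $g(j)\ge c_0\sqrt n/(2C)$, and \eqref{g} gives $j\ge c_1r_n$.

Conversely, choose $y>c_0$ with $y\inf_{\theta\notin V}\|A(\theta-\theta_0)\|>2ct^*$. Take the window with $m_0=\lceil y\sqrt n\rceil$ and $j=\lceil ar_n\rceil$. Its left end lies in $\Pi_{n,k}$ for large $n$. On $V$, expression \eqref{dec} is at least $-o_P(\sqrt n)$. At $\theta_1$ it is at most
$$m_0\|I\|_\Theta-g(j)/(2C)+o_P(\sqrt n).$$
For a large constant $a$, this is below $-\sqrt n$ with probability tending to one. The window is then singular, and it exceeds $c$ by the choice of $y$. Hence $d_n(C)\le c_2r_n$.

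After adjusting $c_1$ and $c_2$, the claims on the lengths and on $\wh\omega$ follow from \eqref{g} and \eqref{sing}.

{\bf Step 5: the persistence.} On a singular window, compare $\wh\theta(T)$ with $\tilde\theta=(\wh\omega,1-\wh\beta,\wh\beta)\in\Theta$. This replacement multiplies each $h^t$ by a factor in $[1,1/\delta]$. So it increases $\sum_{T^+}q_t$ by at most $j\log(1/\delta)=o(\sqrt n)$, and \eqref{dec} gives
$$Q_0(\wh\theta(T))\le Q_0(\tilde\theta)+o_P(1).$$
Since $Q_0$ is continuous on the compact set $\Theta$ and $\wh\omega\to0$, it suffices to show that $Q_0(0,\alpha,\beta)$ is strictly decreasing in $\alpha\le1-\beta$.

Along $X^{(0)}$, put $Z_t=\sum_{j\ge1}\beta^{j-1}X_{t-j}^2$ and $\rho=E(X_t^2/Z_t)$. Then $Q_0(0,\alpha,\beta)=\rho/\alpha+\log\alpha+E\log Z_t$, which is strictly decreasing for $\alpha\le\rho$. By stationarity and Jensen's inequality,
$$0=E\log(Z_{t+1}/Z_t)=E\log(\beta+X_t^2/Z_t)\le\log(\beta+\rho).$$
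Thus $\rho\ge1-\beta$, as required.

{\bf Step 6: the competitors.} Uniformly in $j\le J_n$, we have $\wh O_k=O_P(J_n/\sqrt n)=o_P(1)$. Lemma \ref{l2}(i) and \eqref{post} give $t^*\wh S_k=\Phi_n(0)+o_P(1)$. The window $T_{1,k}$ is regular by \eqref{sing}, because $g(j)\le J_n^2=o(n)$. So Lemma \ref{l2}(ii) gives $t^*\wh D_k=\|B_n(k^*-n)\|+o_P(1)$. The leading terms do not depend on $j$, and their limits have no atom at $ct^*$. Therefore $P\{0<d_n(Z)\le J_n\}\to0$ for the three detectors.
\end{proof}

\end{document}
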